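# Orientations of the Hypercube and the Dynamical Capacity of Neural Networks of Every Degree

Claude

*Autonomous unpublished manuscript*

*Abstract* — **The dynamical capacity $C_n^d$ of networks of $n$ binary neurons with an energy function of degree at most $d$ is the base 2 logarithm of the number of acyclic orientations of the hypercube that such functions induce. With $r=\sum_{k\le d}\binom nk$ and $s=\min(r,2^n-r)$, it is proven that $C_n^d=r\log_2 n+s\log_2(\mathrm e\,2^{n-1}/s)+o(r)$ as $n\to\infty$, uniformly for $2\le d\le n$. The capacity is thus determined to within $o(1)$ bits per connection weight in all these degrees. In particular, it is asymptotic to $n^{d+1}/d!$ for fixed $d\ge2$. The second term changes form at $d=n/2$. As an application, it is shown that for fixed $\epsilon>0$ and $2\le d\le(1/2-\epsilon)n$, requiring symmetric interactions divides the capacity by a factor asymptotic to $d$.**

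## I. Introduction

THIS PAPER determines the first two terms of the dynamical capacity of generalized Hopfield networks, for all degrees $d\ge 2$ at once. In Section II we translate the problem into one about hyperplanes and forests. Section III contains the upper bounds. Matching lower bounds are derived in Section IV when the number of weights is small compared to $2^n$, and in Section V in the remaining cases. In the last section we compare networks with and without symmetric interactions.

A state of a network of $n$ neurons is a vertex of the hypercube $H^n=\{-1,1\}^n$. In Hopfield's model [12], a neuron changes its state when this lowers a quadratic energy. Baldi [5] considered energies given by arbitrary real forms of degree at most $d$,

$$P(x)=\sum_{|I|\le d}a_Ix^I,\qquad x^I=\prod_{i\in I}x_i .$$

Such a form has $r=r(n,d)=\sum_{k\le d}\binom nk$ coefficients. If $P$ takes distinct values at adjacent vertices, it orients every edge toward its lower endpoint, and the dynamics depend only on this acyclic orientation (AO). The *dynamical capacity* $C_n^d$ is the logarithm of the number of AO's that arise. Here and below, $\log$ is to base 2. One has $C_n^1=n$, and $C_n^2$ is of order $n^3$ [2]. Theorem 5 of [5] gives

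$$\frac{\lfloor n/2\rfloor(\lfloor n/2\rfloor-d+2)^{d-1}}{(d-1)!}<C_n^d<\frac{n^{d+1}}{(d-2)!}\qquad(2\le d\le n/2),$$

and it places $C_n^n$ between roughly $(n/2)2^{n/2}$ and $n2^{n-1}$.

Much more is now known about a single neuron. Let $T(n,d)$ be the number of threshold functions of degree at most $d$ on $H^n$. The asymptotic value of $\log T(n,d)$ was found by Zuev [21] for $d=1$, by Baldi and Vershynin [7] for $d=o(\log n)$, and by Anthony [3] for all $d$. For $d=1$, Xie [18] has obtained the asymptotic value of $T(n,1)$ itself. These results apply directly to recurrent networks whose neurons can be chosen independently [6].

The neurons of a network with an energy function share their weights, and cannot be so chosen. One can take $P=\sum_lx_lP_l(x_1,\dots,x_{l-1})$ with rapidly decreasing $P_l$, which gives $C_n^d\ge\sum_{l<n}\log T(l,d-1)$. For fixed $d$, this falls short of the hyperplane-counting upper bound by a factor $d/(d+1)$. For $d=n$, general bounds on the number of AO's of a graph (see [13]) give $C_n^n=2^n(\log n+O(1))$. To our knowledge, no published result closes either gap.

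We shall prove (Theorem 4) that, uniformly for $2\le d\le n$,

$$C_n^d=r\log n+s\log\frac{\mathrm e\,2^{n-1}}{s}+o(r),\qquad s=\min(r,2^n-r),\tag{1}$$

where the second term is zero if $s=0$.

Several ingredients come from earlier work. Bounding regions from below by intersections is Zuev's method, used also in [3] and [7]. Proposition 2 adapts the deletion lemma of [3], and the use of entropy to count independent sets also appears there. The upper bound rests on an inequality of Bencs and Csikvári [8]. Proposition 4 follows the resolvent method of Marchenko and Pastur [16], which has been applied to random tensors in [9] and [19]. Proposition 9 is modeled on the polarization of codes [1], [4].

## II. Orientations, Hyperplanes, and Forests

We write

$$N=2^n,\quad M=n2^{n-1},\quad R=r-1,\quad \alpha=r/N,\quad \beta=\min(\alpha,1-\alpha),\quad \psi(\alpha)=\beta\log\frac{\mathrm e}{2\beta}.$$

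The main term of (1) is then

$$\Psi=r\log n+N\psi(\alpha).$$

For $\alpha\le1/2$ we have $\Psi=r\log(\mathrm eM/r)=R\log(\mathrm eM/R)+O(n)$, and $n=o(r)$ because $d\ge2$. All estimates are uniform in $d$, and $n$ is assumed large.

Let $e$ be one of the $M$ edges of $H^n$. Let $i$ be its direction and $x$ its endpoint with $x_i=1$. Define $v_e\in\mathbb R^R$ by

$$v_e(I)=x^I\,\mathbf 1_{\{i\in I\}},\qquad 1\le|I|\le d .$$

The difference of $P$ across $e$ is $2\sum_Ia_Iv_e(I)$. Hence $2^{C_n^d}$ is the number of regions cut out by the hyperplanes $v_e^\perp$. The $v_e$ span $\mathbb R^R$ because the hypercube is connected.

The words *rank*, *independent*, and *basis*, applied to sets of edges, refer to these vectors. The group $\Gamma_n$ of permutations and sign changes of the coordinates is transitive on edges. It acts orthogonally on $\mathbb R^R$, and an element $\gamma$ sends $v_e$ to $\pm v_{\gamma e}$.

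We use two standard consequences of Zaslavsky's theorem [20] (for the second, see also [7, Lemma 2.2]).

A) A finite family of hyperplanes through the origin has at most as many regions as there are linearly independent subsets of its normals.

B) A finite family of affine hyperplanes has at least as many regions as it has distinct nonempty intersections.

*Proposition 1:* A set of edges of rank $k$ has at most $kM/R$ elements. Also, if $m=r(n,j)$, the evaluation vectors $(x^I)_{|I|\le j}$, $x\in H^n$, include at least $(N/m)^m$ bases of $\mathbb R^m$.

*Proof:* The image of a fixed basis under a uniform element of $\Gamma_n$ meets a set $S$ of rank $k$ in at most $k$ edges. On average it meets $S$ in $|S|R/M$ edges, which gives the first claim. In the same way, a subspace of dimension $k$ contains at most $kN/m$ evaluation vectors. So there are at least $\prod_{k<m}N(1-k/m)=m!\,(N/m)^m$ ordered bases. ∎

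Call a set of edges a *geodesic forest* if none of its paths uses a direction twice. Such a set contains no cycle. It remains a forest when any one edge is added, since a path with distinct directions between adjacent vertices has length one. Matchings are geodesic forests, and so are subsets of geodesic forests. Let $\mathcal G$ be the family of independent geodesic forests.

*Proposition 2:* If $d\ge4\log n$, then $C_n^d\ge\log|\mathcal G|-O(r/n)$.

*Proof:* Let $F\in\mathcal G$, and suppose that $e\notin F$ lies in the span of $F$. Then $v_e=\sum_{f\in F}c_fv_f$ in a unique way.

Regard each edge as the difference of the point masses at its endpoints. Since $F\cup\{e\}$ is a forest, the relation yields a nonzero function on $H^n$ orthogonal to all forms of degree at most $d$. Its product with $x_1\cdots x_n$ is a nonzero form of degree at most $n-d-1$, and such a form is nonzero at $2^{d+1}$ or more vertices. Therefore at least $2^d-1\ge n^4-1$ of the $c_f$ are nonzero.

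Delete each edge of $F$ independently with probability $n^{-2}$. The probability that some other edge lies in the span of what remains is at most $M(1-n^{-2})^{n^4-1}=o(1)$. With probability at least $1/2$, at most $2R/n^2$ edges are deleted. Thus $F$ has a subset $F'$ with $|F\setminus F'|\le2R/n^2$ whose span contains no further edge.

Distinct sets $F'$ give distinct intersections of hyperplanes, and each $F'$ arises from at most $(M+1)^{2R/n^2}$ sets $F$. Now apply B). ∎

## III. Upper Bounds

*Theorem 1:* If $\alpha\le1/2$, then $C_n^d\le\Psi$. If $\alpha>1/2$, then $C_n^d\le\Psi+O(Nn^{-3/4})$.

*Proof:* The vectors $v_e$ around a cycle are dependent. By A), $2^{C_n^d}$ is therefore at most the number of forests with at most $r$ edges. This number is at most $(\mathrm eM/r)^r$, which proves the first claim.

For the second, put $Z(z)=\sum_Fz^{N-|F|}$, summed over all forests of $H^n$. Let $\mu(t)=\sum_k(-1)^km_kt^{N-2k}$, where $m_k$ counts the matchings with $k$ edges. We use three facts about an $n$-regular graph on $N$ vertices.

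1) For $z>0$, we have $Z(z)\le(z+1)^{N/2}\mu(t)$ with $t=(n+z)/\sqrt{z+1}$ [8, Lemma 3.1 and Section 4].

2) The zeros of $\mu$ are real, symmetric about $0$, and less than $2\sqrt{n-1}$ in absolute value [11].

3) The sum $p_{2j}$ of the $2j$th powers of the zeros is the sum, over all vertices $x$, of the number of closed walks of length $2j$ from the root of the tree of paths starting at $x$ [10].

Since $t\ge2\sqrt{n-1}$, facts 1) and 2) give

$$\ln Z(z)\le N\ln(n+z)-\sum_{j\ge1}\frac{p_{2j}}{2j}\,t^{-2j}.$$

A path of length $h$ has at least $n-h$ extensions. By 3), $p_{2j}\ge N\kappa_jn^j\max(0,1-j^2/n)$, where $\kappa_j$ is the $j$th Catalan number.

Take $z=cn$ with $0<c\le1$, and put $y=c/(1+c)^2\le1/4$. Then $nt^{-2}\ge y$. Since $\sum_{j\ge0}\kappa_jy^j=1+c$, differentiation in $c$ shows that

$$\sum_{j\ge1}\frac{\kappa_j}{2j}\,y^j=\ln(1+c)-\frac c2 .$$

As $\kappa_j4^{-j}=O(j^{-3/2})$, the factors $\max(0,1-j^2/n)$ change this sum by $O(n^{-3/4})$. Hence

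$$\ln Z(cn)\le N\left(\ln n+c/2+O(n^{-3/4})\right).$$

Choose $c=\max(2\beta,1/n)$, so that $cn\ge1$. The number of forests with at most $r$ edges is at most $(cn)^{-\beta N}Z(cn)$. Its natural logarithm is at most

$$r\ln n+N\left(\beta-\beta\ln 2\beta+O(n^{-3/4})\right),$$

as required. ∎

## IV. Lower Bounds for Networks with Few Weights

Throughout this section, $d\ge2$ and $\alpha\le(\log n)^{-2}$. By the central limit theorem, $(n-2d)/\sqrt n\to\infty$.

### The Rank of Random Edges

We start with two estimates on Hamming balls.

*Proposition 3:* Let $\mathcal B$ be the family of subsets of size at most $k$ of an $l$-element set. Suppose that $k\ge1$ and $l-2k\ge\sqrt l$.

1) The mean of $k-|I|$ over $I\in\mathcal B$ is at most $k/(l-2k)$.

2) The number of quadruples in $\mathcal B^4$ with empty symmetric difference is $O\big(|\mathcal B|^3\sqrt l/(l-2k)\big)$.

*Proof:* See Appendix I.

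*Proposition 4:* The expected rank of $R$ edges drawn uniformly and independently is $(1-o(1))R$.

*Proof:* Changing the number of draws to a Poisson variable of mean $R$ changes the expected rank by at most $\sqrt R$. We may thus work with a multiset $S$ in which the multiplicities of the edges are independent Poisson variables of mean $p=R/M$. For bounded $\varphi$, the Poincaré inequality and the Mecke formula [14] state that

$$\operatorname{Var}\varphi(S)\le p\sum_gE\big(\varphi(S+g)-\varphi(S)\big)^2,\qquad E\sum_{e\in S}\varphi(e,S)=p\sum_eE\,\varphi(e,S+e).$$

Put $w_e=\sqrt{n/(dR)}\,v_e$. At most $dR/n$ of the sets $I$ contain a given $i$, so $|w_e|\le1$. By orthogonality of the monomials, $D=p\sum_ew_ew_e^T$ is diagonal with entries $|I|/d\le1$. By Proposition 3, $\operatorname{tr}(\mathrm{Id}-D)=o(R)$.

Fix $0<z\le1/5$ and define

$$\Sigma=\sum_{e\in S}w_ew_e^T,\qquad G=(\mathrm{Id}+z\Sigma)^{-1},\qquad X_{ef}=w_e^TGw_f .$$

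Then $|X_{ef}|\le1$ and $p\sum_fX_{ef}^2=w_e^TGDGw_e\le1$. Adding an edge $g$ to $S$ changes $X_{ef}$ by

$$-\frac{zX_{eg}X_{gf}}{1+zX_{gg}},\tag{2}$$

which is at most $z|X_{eg}X_{gf}|$ in absolute value. By symmetry, the quantities

$$\Phi_0=p\sum_f(EX_{ef})^4,\qquad \Phi=p\sum_fEX_{ef}^4$$

do not depend on $e$. We show in turn that both tend to zero.

The matrix $EG$ commutes with all sign changes. It is therefore diagonal, with entries in $[0,1]$. Let $e$ have direction $i$, and let $\mathcal B_j$ be the family of sets $I$ with $|I|\le d$ that contain $i$ and $j$. Write $\theta_j|\mathcal B_j|^3$ for the number of quadruples in $\mathcal B_j^4$ with empty symmetric difference, so that $\theta_j\le1$. Expanding the fourth power and averaging over the edges $f$ of each direction $j$ gives

$$\Phi_0\le R\Big(\frac n{dR}\Big)^4\frac1n\sum_j\theta_j|\mathcal B_j|^3\le\frac{\theta_i}d+\Big(\frac dn\Big)^2\max_{j\ne i}\theta_j .$$

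Here we used $|\mathcal B_i|\le dR/n$, and $|\mathcal B_j|\le(d/n)^2R$ for $j\ne i$. Proposition 3 gives $\theta_i\to0$. It also gives $\theta_j\to0$ for $j\ne i$, except when $d=2$, and then $d/n\to0$. Thus $\Phi_0\to0$.

Now let $Y$ be the matrix with entries $pX_{ef}^2$. It is symmetric and nonnegative with row sums at most one, so its operator norm is at most one. In the Hilbert–Schmidt norm, $E\|Y\|^2=R\Phi$. The Poincaré inequality and (2), applied to $X_{ef}$, give

$$EY_{ef}\le p(EX_{ef})^2+z^2E(Y^2)_{ef},$$

and hence $\|EY\|\le\sqrt{R\Phi_0}+z^2\sqrt{R\Phi}$. Applied to $X_{ef}^2$, they give

$$\sum_{e,f}\operatorname{Var}Y_{ef}\le p^3\sum_{e,f,g}E\left(8z^2X_{ef}^2X_{eg}^2X_{gf}^2+2z^4X_{eg}^4X_{gf}^4\right)\le(8z^2+2z^4)R\Phi .$$

The last step uses $\operatorname{tr}Y^3\le\|Y\|^2$ and $p\sum_fX_{gf}^4\le1$. Together these bounds yield $\Phi\le2\Phi_0+(8z^2+4z^4)\Phi$. Therefore $\Phi\le4\Phi_0\to0$.

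It follows that $\operatorname{Var}X_{ee}\le z^2\Phi\to0$. Put $m_n(z)=R^{-1}E\operatorname{tr}G$. By symmetry, $EX_{ee}=R^{-1}E\operatorname{tr}(DG)=m_n(z)+o(1)$. The identity $\mathrm{Id}-G=z\Sigma G$, the Mecke formula, and (2) now give

$$1-m_n(z)=E\,\frac{zX_{ee}}{1+zX_{ee}}=\frac{zm_n(z)}{1+zm_n(z)}+o(1).$$

The expected spectral distributions $\nu_n$ of $\Sigma$ have mean at most one, so they are tight. Let $\nu$ be a weak limit along any sequence of admissible pairs $(n,d)$. Then $m(z)=\int(1+z\lambda)^{-1}d\nu(\lambda)$ satisfies $zm(z)^2=1-m(z)$ for $0<z\le1/5$. By analyticity, the same holds for all $z>0$.

Hence $\nu(\{0\})\le m(z)\le z^{-1/2}$ for all $z>0$, so $\nu(\{0\})=0$. As $\{0\}$ is closed, $\nu_n(\{0\})\to0$, which is the assertion. ∎

To pass from probabilities to numbers, let $\mathcal F$ be a family of sets of $j$ edges. Suppose that $K$ random edges include a member of $\mathcal F$ with probability at least $1/2$. The union bound gives $|\mathcal F|\,j!\binom KjM^{-j}\ge1/2$. If $j$ and $K$ are both $(1+o(1))R$, it follows that

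$$\log|\mathcal F|\ge j\log(\mathrm eM/R)-o(R).\tag{3}$$

*Proposition 5:* Let $k=R-\lfloor8R^2/N\rfloor$, and let $i_l$ be the number of independent matchings with $l$ edges. Then $\log i_k\ge R\log(\mathrm eM/R)-o(R)$.

*Proof:* Among $R$ random edges, the expected number of pairs sharing a vertex is $O(R^2/N)=o(R)$. By Proposition 4, (3) therefore applies to the independent matchings of some size $j=(1-o(1))R$, and we may take $j\le k$.

Consider an independent matching of size $l<k$. By Proposition 1, at least $M(R-l)/R$ edges lie outside its span. At most $2Rn\le M(R-l)/(2R)$ edges touch it. Hence

$$(l+1)\,i_{l+1}\ge i_l\,\frac{M(R-l)}{2R}.$$

Multiplying these inequalities,

$$i_k\ge i_j\Big(\frac MR\Big)^{k-j}\frac{(R-j)!}{(2R)^{R-j}} .$$

The last factor is $2^{-o(R)}$. Finally, $(R-k)\log(M/R)=O(R\alpha\log(n/\alpha))=o(R)$. ∎

Together with Proposition 2, this settles the range $d\ge4\log n$.

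### Small Degrees

For smaller $d$, dependencies may be too short for the deletion argument. We destroy them instead with a few additional neurons.

Let $(v_a)$ be any finite family spanning $\mathbb R^m$, and let $L$ be a linear map such that all the vectors $u_a=Lv_a$ are nonzero. For a basis $B$ of the family and an index $a\notin B$, write $v_a=\sum_{b\in B}c_{ab}v_b$. Let $\rho_B(a)$ be the rank of $\{u_b:c_{ab}\ne0\}$. Call $B$ *$t$-good* if

$$\sum_{a\notin B}2^{-t(\rho_B(a)-1)}\le1/2 .$$

*Proposition 6:* 1) Suppose there are $\Lambda$ bases that are $t$-good. For all $(P_1,\dots,P_t)$ outside a finite union of hyperplanes, the affine hyperplanes

$$\Big\{Q\in\mathbb R^m:\ \langle v_a,Q\rangle+\sum_{j=1}^t\xi_j\langle u_a,P_j\rangle=0\Big\},$$

indexed by all $a$ and all $\xi\in H^t$, have at least $2^{tm-1}\Lambda$ regions.

2) If the $u_a$ have entries in $\{0,\pm1\}$, no two are proportional, and $2^t\ge36m^2$, then every basis is $t$-good.

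*Proof:* 1) Fix a $t$-good basis $B$, and choose $\xi^b\in H^t$ uniformly and independently for $b\in B$. The $m$ hyperplanes $(b,\xi^b)$ meet in one point. The hyperplane $(a,\xi)$ contains this point exactly when

$$\sum_j\Big\langle\xi_ju_a-\sum_bc_{ab}\xi^b_ju_b,\ P_j\Big\rangle=0 .$$

For $(P_j)$ outside finitely many hyperplanes, this is equivalent to $\xi_ju_a=\sum_bc_{ab}\xi_j^bu_b$ for every $j$.

If $a\in B$, these equations force $\xi=\xi^a$. If $a\notin B$, then for each $j$ the right side takes a given value with probability at most $2^{-\rho_B(a)}$, as one sees by fixing all but $\rho_B(a)$ suitable signs. So a solution $\xi$ exists with probability at most $2^{-t(\rho_B(a)-1)}$.

For at least half of the $2^{tm}$ choices, the point therefore lies on no further hyperplane. It then determines $B$ and the $\xi^b$. Apply B).

2) The vector $u_a$ lies in the span of $\{u_b:c_{ab}\ne0\}$, so $\rho_B(a)\ge2$. There are at most $m^\rho$ such spans of dimension $\rho$, and each contains at most $3^\rho$ vectors with entries in $\{0,\pm1\}$. The sum in question is thus at most $\sum_{\rho\ge2}(3m)^\rho2^{-t(\rho-1)}\le18m^22^{-t}\le1/2$. ∎

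For the edge vectors, we let $L$ delete the coordinates with $|I|=d$. When $d\ge3$, the vector $u_e$ still determines the direction and the position of $e$, and no two of these vectors are proportional. When $d=2$, it records only the direction, and a separate argument is needed.

*Proposition 7:* For $d=2$, the number of $200$-good bases of edges is at least $(\mathrm eM/R)^R\,2^{-o(R)}$.

*Proof:* See Appendix II.

*Theorem 2:* If $d\ge2$ and $\alpha\le(\log n)^{-2}$, then $C_n^d\ge\Psi-o(r)$.

*Proof:* Only the case $d<4\log n$ remains. Put $t=200$ if $d=2$, and $t=\lceil2\log r\rceil+6$ otherwise. Thus $t=O(\log^2n)$. Let $n'=n-t$ and $R'=r(n',d)-1$. Consider the energies

$$P(x,y)=Q(x)+\sum_{j=1}^ty_jP_j(x),\qquad x\in H^{n'},\ y\in H^t,\tag{4}$$

with $\deg Q\le d$ and $\deg P_j\le d-1$.

The edges in direction $y_j$ are oriented by the sign of $P_j$, which gives $T(n',d-1)^t$ possibilities. Each is realized on an open set of tuples $(P_j)$, and so by a tuple allowed in Proposition 6. With that tuple fixed, the orientation of the other edges is given by the region of $Q$ in the arrangement of Proposition 6, formed from the edge vectors of $H^{n'}$.

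Since $8R'^2<2^{n'}$, Proposition 5 in dimension $n'$ counts bases. For $d\ge3$ all of them are $t$-good, and for $d=2$ we use Proposition 7. In both cases,

$$\log\Lambda\ge R'\log\frac{\mathrm en'2^{n'-1}}{R'}-o(R).$$

Since $n'/n\to1$ and $R'\le R$, we obtain

$$C_n^d\ge t\log T(n',d-1)+R'\log(\mathrm eM/R)-o(R).$$

Now $\log(\mathrm eM/R)\le n$ and $R-R'\le t\,r(n,d-1)$. It therefore suffices to prove

$$t\log T(n',d-1)\ge tn\,r(n,d-1)-o(R).\tag{5}$$

For $d=2$, this is Zuev's theorem $\log T(n,1)\sim n^2$ [21].

For $d\ge3$, apply Proposition 6 to the evaluation vectors of degree $d-1$ on $H^{n'-t}$, with $L$ deleting the coordinates of degree $d-1$. Part 2) applies, because the constant and linear coordinates are kept. The regions give distinct threshold functions of degree at most $d-1$ on $H^{n'}$, of the same shape as (4). With $m=r(n-2t,d-1)$, Proposition 1 yields

$$\log T(n',d-1)\ge m(n'-\log m)-1 .$$

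Here $\log m\le t$ and $m\ge(1-2td/n)\,r(n,d-1)$. Also $r(n,d-1)=O(dR/n)$. So (5) holds with error $O(t^2d^2R/n)=o(R)$. ∎

## V. Lower Bounds for Networks with Many Weights

When $\alpha>1/2$, a uniformly random set of $r$ edges is far from being a forest. We therefore first construct a random forest with enough entropy. We then modify it so that it becomes nearly independent.

Put $\theta=n^{-1/8}$, and write $\operatorname{Ent}$ for entropy in bits. By subadditivity, a random subset of a $K$-element set whose expected size is at most $D\le K/2$ has entropy at most $D\log(\mathrm eK/D)$. In particular,

$$K\le 3M\ \text{ and expected size }O(\theta N)\quad\Longrightarrow\quad\operatorname{Ent}=O(\theta N\log n).\tag{6}$$

### A Random Forest

The construction has a part made of large trees and a part made of nearly critical clusters. It is suggested by the structure of random forests in the complete graph [15].

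*Proposition 8:* For every $\alpha\in[0,1]$ there is a random geodesic forest $F$ in $H^n$, with $\Gamma_n$-invariant law, such that

$$E|F|=(\alpha+O(\theta))N,\qquad \operatorname{Ent}F\ge N\big(\alpha\log n+\psi(\alpha)-O(\theta\log n)\big).$$

*Proof:* Moving $\alpha$ by at most $\theta$, we may assume that $\alpha\in[\theta,1/2]\cup[1/2+\theta,1-\theta]$. Put $u=\max(0,2\alpha-1)$. Then $u+\beta=\alpha$, and either $u=0$ or $1-u=2\beta$. Let

$$q_0=\frac{2\beta(1-\theta)}{(1-u)^2n},\qquad q_1=\frac{1-\theta}{un},$$

where $q_1$ is needed only if $u>0$. Make the following choices.

a) Put each vertex in a set $U$ independently with probability $u$.

b) Put each edge with both ends outside $U$ in a set $S$ independently with probability $q_0$.

c) Independently, each $x\in U$ with at most $(1+\theta)un$ neighbors in $U$ sends at most one arrow. Each of these neighbors is the target with probability $q_1$. The other vertices send no arrow.

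We have $E|S|=(1-\theta)\beta N$. By Chernoff's bound, the expected number of arrows is $(1-O(\theta))uN$. Up to an error $O(\theta N\log n)$, the entropies contributed by the three steps are at least

$$N\big({-u}\log u-(1-u)\log(1-u)\big),\qquad \beta N\log\frac{\mathrm en(1-u)^2}{2\beta},\qquad uN\log(un).$$

The second estimate uses that a Bernoulli variable of mean $q$ has entropy at least $q\log(\mathrm e/q)-q^2\log\mathrm e$. The three terms add up to $N(\alpha\log n+\psi(\alpha))$.

Let $F_0$ consist of $S$ and the edges carrying an arrow. Obtain $F$ by removing every edge that carries two arrows or lies on a path of $F_0$ that repeats a direction. Then $F$ is a geodesic forest with invariant law. The expected number of edges carrying two arrows is at most $N/n$.

A path of $F_0$ lies entirely outside $U$ or entirely inside it. For a given path of length $\ell$, the first event has probability at most $((1-u)q_0)^\ell$. In the second event, each edge carries an arrow and no vertex sends two. So some choice of one arrow per edge points toward one of the $\ell+1$ vertices of the path, and the probability is at most $(\ell+1)(uq_1)^\ell$. Both $(1-u)q_0$ and $uq_1$ are at most $(1-\theta)/n$.

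At most $N\ell^2n^{\ell-1}$ paths of length $\ell$ repeat a direction. The expected number of removed edges is therefore

$$O\Big(\frac Nn\sum_\ell\ell^4(1-\theta)^\ell\Big)=O\Big(\frac N{n\theta^5}\Big)=O(\theta N).$$

This proves the estimate for $E|F|$.

Let $U_0$ be the set of vertices of $U$ that send no arrow along an edge of $F$. Its expected size is $O(\theta N)$. Each component of $F$ inside $U$, isolated vertices included, is a tree with one arrow per edge. It therefore contains exactly one vertex of $U_0$, toward which all its arrows point.

Hence $F$, $U_0$, and the set of removed edges and arrows determine the outcome of a)–c). By (6), the last two objects have entropy $O(\theta N\log n)$. ∎

### Doubling

Let $F_l$ be a random forest in $H^l$ with invariant law. Place independent copies of it in the two halves $x_{l+1}=\pm1$ of $H^{l+1}$, and apply an independent uniform element of $\Gamma_{l+1}$. Call the result $F_{l+1}$.

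Its law is invariant, it has the same expected number of edges per vertex as $F_l$, and it is geodesic if $F_l$ is. Conditioning on the element of $\Gamma_{l+1}$ shows that $\operatorname{Ent}F_{l+1}\ge2\operatorname{Ent}F_l$.

*Proposition 9:* There is an $n_0=n-O(n^{3/4})$, depending only on $n$, with the following property. If $F_{n_0}$ is any random forest with invariant law and $E|F_{n_0}|=a2^{n_0}$, then for every degree $d$,

$$E\operatorname{rank}F_n\ge N\big(\min(\alpha,a)-5\theta\big).$$

*Proof:* We take $n/2\le l\le n$ throughout. Let $V_j$ be the space of forms of degree at most $j$ on $H^l$, with $V_{-1}=0$. Let $W$ be the space of functions that are constant on the components of $F_l$. Define

$$\phi_l(j)=2^{-l}E\dim(W\cap V_j),\qquad \alpha_l(j)=2^{-l}\dim V_j .$$

Then $\phi_l(j)\le\min(\alpha_l(j),1-a)$ and $E\operatorname{rank}F_n=N(\alpha-\phi_n(d))$.

We first derive a recursion. Fix $0\le j\le l$ and put $b=2^{-l}\binom lj$. Let $W^{\rm top}$ be the space of homogeneous parts of degree $j$ of the members of $W\cap V_j$. Its expected dimension is $\sigma\binom lj$, where

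$$\sigma=\frac{\phi_l(j)-\phi_l(j-1)}b\in[0,1].$$

The expected orthogonal projection onto $W^{\rm top}$, in the space of homogeneous forms of degree $j$, commutes with $\Gamma_l$. Sign changes force it to be diagonal, and permutations force it to be scalar. It therefore equals $\sigma\,\mathrm{Id}$.

The dimension of the intersection of two subspaces is at most the trace of the product of their projections. For two independent copies, this gives

$$E\dim(W_+^{\rm top}\cap W_-^{\rm top})\le\sigma^2\binom lj .$$

A function on $H^{l+1}$ has degree at most $j$ exactly when its restrictions to the two halves lie in $V_j$ and have the same homogeneous part of degree $j$. The space of such functions with restrictions in $W_+$ and $W_-$ thus has dimension

$$\dim(W_+\cap V_{j-1})+\dim(W_-\cap V_{j-1})+\dim(W_+^{\rm top}\cap W_-^{\rm top}).$$

Applying an element of $\Gamma_{l+1}$ does not change this dimension. Consequently,

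$$\phi_{l+1}(j)\le\phi_l(j-1)+\frac{(\phi_l(j)-\phi_l(j-1))^2}{2b}.\tag{7}$$

The function $x+(y-x)^2/(2b)$ on the right is nondecreasing in both variables on the strip $0\le y-x\le b$.

We compare $\phi_l$ with a smooth version of $(x-a)_+$, namely

$$h(x)=\theta x+\frac{1-2\theta}2\Big(x-a+\sqrt{(x-a)^2+\theta^2}\Big).$$

On $[0,1]$ we have

$$h\ge0,\qquad \theta\le h'\le1-\theta,\qquad 0\le h''\le\frac1{2\theta},\qquad |h(x)-(x-a)_+|\le2\theta .$$

Let $\eta_l=\max_j\big(\phi_l(j)-h(\alpha_l(j))\big)$, so that $\eta_l\le1$. We claim that, for an absolute constant $c>0$,

$$\eta_{l+1}\le\max\big(3\theta,\ \eta_l-c\theta^2/\sqrt n\big).\tag{8}$$

Fix $j$ and put $x=\alpha_{l+1}(j)$. If $x\le\theta$ or $x\ge1-\theta$, then

$$\phi_{l+1}(j)\le\min(x,1-a)\le(x-a)_++\theta\le h(x)+3\theta .$$

Otherwise $0\le j\le l$, and $\alpha_l(j-1)$ and $\alpha_l(j)$ are the numbers $x_-=x-b/2$ and $x_+=x+b/2$. Put $\tau=(h(x_+)-h(x_-))/b$, which lies in $[\theta,1-\theta]$. By (7) and monotonicity,

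$$\phi_{l+1}(j)\le\eta_l+h(x_-)+\tau^2b/2 .$$

The bound on $h''$ gives $h(x)\ge h(x_-)+\tau b/2-b^2/(16\theta)$. Since $b=O(n^{-1/2})=o(\theta^2)$, it follows that

$$\phi_{l+1}(j)-h(x)\le\eta_l-\frac{\tau(1-\tau)b}2+\frac{b^2}{16\theta}\le\eta_l-\frac{\theta b}8 .$$

Both binomial tails $x_+$ and $1-x_-$ exceed $\theta$. The smaller tail is $O(b\sqrt l)$, because its ratio to $b$ is largest when $j$ is in the middle. Hence $b$ is at least a constant times $\theta/\sqrt n$, and (8) follows.

After $\lceil\sqrt n/(c\theta^2)\rceil=O(n^{3/4})$ steps we have $\eta_n\le3\theta$. Therefore $\phi_n(d)\le(\alpha-a)_++5\theta$. ∎

*Theorem 3:* If $\alpha\ge(\log n)^{-2}$, then $C_n^d\ge\Psi-O(Nn^{-1/8}\log n)$.

*Proof:* Take $F_{n_0}$ from Proposition 8, applied in dimension $n_0$ with $\alpha=r(n,d)/2^n$, and double it up to dimension $n$. Since $\log n_0=\log n-O(n^{-1/4})$,

$$\operatorname{Ent}F_n\ge\Psi-O(\theta N\log n).$$

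Choose a maximal independent subset $F'$ of $F_n$ by a fixed rule. Since $a=\alpha+O(\theta)$, Proposition 9 gives $E|F_n\setminus F'|=O(\theta N)$. As $F'\in\mathcal G$, (6) yields

$$\log|\mathcal G|\ge\operatorname{Ent}F'\ge\operatorname{Ent}F_n-O(\theta N\log n).$$

The assumption on $\alpha$ implies $d\ge4\log n$, so Proposition 2 completes the proof. ∎

In the range of Theorem 3, $Nn^{-1/8}\log n=o(r)$. Theorems 1–3 therefore combine into the main result.

*Theorem 4:* Let $r=\sum_{k\le d}\binom nk$ and $s=\min(r,2^n-r)$. As $n\to\infty$, uniformly for $2\le d\le n$,

$$C_n^d=r\log_2n+s\log_2\frac{\mathrm e\,2^{n-1}}s+o(r).$$

If $r\ge2^n/(\log_2n)^2$, the error is $O(2^nn^{-1/8}\log n)$. In particular:

1) For fixed $d\ge2$,

$$C_n^d=r\Big(n-(d-1)\log_2n+\log_2\frac{\mathrm e\,d!}2+o(1)\Big)\sim\frac{n^{d+1}}{d!}.$$

2) $C_n^n=2^n\log_2n+O(2^nn^{-1/8}\log n)$.

## VI. Applications: General Position and Symmetry

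A family of $M$ hyperplanes through the origin in general position in $\mathbb R^R$ has $2^{r\log(\mathrm eM/r)+o(r)}$ regions in the present range of parameters. For $\alpha\le1/2$, Theorem 4 shows that the edges of the hypercube attain this value up to $o(r)$ bits. For $\alpha>1/2$, they fall short by

$$N\Big(\alpha\log\frac{\mathrm e}{2\alpha}-(1-\alpha)\log\frac{\mathrm e}{2(1-\alpha)}\Big)+o(N)$$

bits. The expression in parentheses vanishes at $\alpha=1/2$. Its derivative is $-\log(4\alpha(1-\alpha))$, which is positive for $\alpha>1/2$. The proofs show that, to this accuracy, the shortfall is explained entirely by the cycles of the hypercube.

Now drop the energy function, and give each neuron an arbitrary threshold function of degree at most $d-1$ in the other $n-1$ variables. The resulting family $O_n^d$ of orientations, which may have cycles, has $T(n-1,d-1)^n$ members. The problem of separating $C_n^d$ from $\log|O_n^d|$ was raised in [5, Section V].

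*Theorem 5:* Fix $\epsilon>0$. Uniformly for $2\le d\le(1/2-\epsilon)n$,

$$\log|O_n^d|=(1+o(1))\,d\,C_n^d .$$

*Proof:* Theorem A of [3] states that, uniformly for $1\le d\le n$,

$$\log T(n,d)\sim\log\Big(2\sum_{i<r(n,d)}\binom{2^n-1}i\Big).$$

Put $r_1=r(n-1,d-1)$. In our range, $\log(N/r)$ is at least a constant times $n$, and $\log(r/r_1)=O(\log n)$. Hence $\log|O_n^d|\sim nr_1\log(N/r)$, while Theorem 4 gives $C_n^d\sim r\log(N/r)$. Finally, $nr_1=\sum_{|I|\le d}|I|\sim dr$ by Proposition 3. ∎

Our argument gives no explicit rate for the error $o(r)$ when $\alpha\le(\log n)^{-2}$. It also does not treat the capacity of homogeneous forms considered in [5].

## Appendix I
## Proof of Proposition 3

Write $g=l-2k$, and let $I$ be uniform in $\mathcal B$.

1) For $1\le j\le k$ we have $\binom l{j-1}/\binom lj\le q$, where $q=k/(l-k)$. So $k-|I|$ is stochastically dominated by a geometric variable of ratio $q$, whose mean is $q/(1-q)=k/g$.

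2) Let $I_1,I_2,I_3$ be independent copies of $I$, and put $J=I_2\triangle I_3$. We must bound the probability that $|I_1\triangle J|\le k$.

Given $I_2$, the number of choices of $I_3$ with $|J|<k/2$ is at most the number of sets of size less than $k/2$. By 1) and Markov's inequality, this event has probability at most $2/g$.

Now fix $J$ with $\tau=|J|\ge k/2$, and put $\Delta=|I_1\cap J|-|I_1|\tau/l$. Given $|I_1|$, the variable $|I_1\cap J|$ is hypergeometric, so $E\Delta^2\le k\tau/l$. Moreover,

$$|I_1\triangle J|=|I_1|+\tau-2|I_1\cap J|\ge|I_1|+\tau g/l-2\Delta .$$

Thus $|I_1\triangle J|\le k$ implies $(k-|I_1|)+2|\Delta|\ge\tau g/l$. By Markov's inequality, this has probability at most

$$\frac l{\tau g}\Big(\frac kg+2\sqrt{\frac{k\tau}l}\Big)\le\frac{2l}{g^2}+\frac{2\sqrt{2l}}g=O\Big(\frac{\sqrt l}g\Big).\qquad∎$$

## Appendix II
## Proof of Proposition 7

Draw uniform independent edges one at a time. By Proposition 4, the codimension $j_0$ of the span of the first $R$ edges has mean $o(n^2)$.

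When the codimension is $j$, the forms orthogonal to the span make up a $j$-dimensional space of quadratic forms without constant term. Together they involve at least $\sqrt j$ variables. For each such variable $x_i$, one of the forms has a nonzero affine derivative in direction $i$. This derivative is nonzero on at least half of the edges of that direction.

The next draw therefore increases the rank with probability at least $\sqrt j/(2n)$. The expected number of further draws needed to reach full rank is at most $4nE\sqrt{j_0}=o(R)$. Hence, for some $K=(1+o(1))R$, the first $K$ edges contain a basis with probability $1-o(1)$.

By Chernoff's bound, with probability $1-o(1)$ each direction occurs at most $0.6n$ times among these edges. Condition on such a sequence of directions. The positions of the edges of direction $i$ are then independent uniform points of $H^{n-1}$. With probability $1-o(1)$, the following statements hold for every $i$.

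a) For every set $D\ni i$ of at most $n/100$ coordinates, these points are affinely independent after deletion of the coordinates in $D$.

b) Their affine hull contains no other point of $H^{n-1}$.

To prove a), note that an affine subspace of dimension $k$ contains at most $2^k$ vertices of a cube. The failure probability for a given pair $(i,D)$ is thus $O(2^{0.6n-0.99n})$, and there are at most $n2^{0.09n}$ pairs.

For b) we use Odlyzko's theorem [17]. It states that the span of at most $n-10n/\ln n$ independent uniform vectors of $H^n$ contains a vector of $H^n$ other than these vectors and their negatives with probability $O(n^3(3/4)^n)$. Apply it to the vectors $\pm(1,x)$, where $x$ runs over the positions and the signs are random.

Assume a) and b). Let $B$ be a basis contained in the sample, and let $e\notin B$ be any edge, with direction $i_e$ and position $x_e$. Write $v_e=\sum_{f\in B}c_fv_f$, and let $D$ be the set of directions of the edges with $c_f\ne0$. Then $|D|=\rho_B(e)$ and $i_e\in D$.

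Suppose that $|D|\le n/100$. For $i\in D$, the coordinates $I=\{i\}$ and $I=\{i,j\}$ with $j\notin D$ give

$$\sum_{f\in B:\ i_f=i}c_f\,(1,x_f|_{D^c})=\mathbf 1_{\{i=i_e\}}\,(1,x_e|_{D^c}).$$

By a), this forces $D=\{i_e\}$. By b), $e$ is then one of the sampled edges. Since $e\notin B$, the relation contradicts a).

Thus $\rho_B(e)>n/100$ for every $e\notin B$. As $M2^{-200(n/100-1)}\le1/2$, the basis $B$ is $200$-good. The proposition follows from (3) with $j=R$. ∎
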